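# Private Agnostic Density Estimation for General Distribution Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of differential privacy in density estimation under total variation distance. Afzali et al. (2026) recently proved Ashtiani's conjecture that every learnable class of distributions is privately learnable. We show that the agnostic version of this conjecture is false: there is a class that is agnostically learnable with the standard approximation factor $3$, but not privately learnable with this factor. More generally, privacy turns a factor of $C$ into a factor of $C^2\pm O(C)$ in the worst case. We also show that no constant factor makes privacy cheap in samples. For every such factor, there are classes that are agnostically learnable from $\tilde O(n)$ samples but require $n^{1+\Omega(1)}$ samples under privacy. The lower bounds combine a multi-level fingerprinting argument with threshold secret sharing.

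## 1 Introduction

This paper studies density estimation under *differential privacy* (Dwork et al., 2006) for arbitrary classes of distributions. A learner receives a sample from an unknown distribution $q$, and must output a distribution that is close to $q$ in total variation distance. In the *realizable* setting, $q$ belongs to a known class $\mathcal Q$. In the *agnostic* setting, $q$ is arbitrary, and the error should be at most $C\cdot\mathrm{opt}+\alpha$, where $\mathrm{opt}$ is the distance from $q$ to $\mathcal Q$.

For example, suppose that a hospital publishes a model fitted to patient records. The model class is at best approximately correct, so an agnostic guarantee is needed. The published model should also not expose any single patient. If the first requirement can be met, what is the cost of adding the second?

Ashtiani conjectured in 2022 that every learnable class is privately learnable, and Afzali et al. (2026) proved this for learning to arbitrarily small error. Two questions follow. Does privacy also preserve an agnostic guarantee? Does it preserve the sample complexity, up to logarithmic factors? For finite classes, the standard bounds give positive answers to both (Bun et al., 2019; Aden-Ali et al., 2021). We show that for general classes, both answers are negative.

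**Contributions** We first determine the effect of privacy on the approximation factor (Section 4). Every class that is learnable with factor $C$ is privately learnable with factor $C^2+4C$ (Theorem 1). For $C\ge3$, no factor below $(C-1)^2$ can be guaranteed (Theorem 2). The case $C=3$ refutes the agnostic version of the conjecture, and the two bounds agree asymptotically.

We then study the sample complexity (Section 5). A learner that uses $m$ samples can be made private using $\tilde O(m^{3/2})$ samples, with a larger constant factor (Theorem 1). We prove that a polynomial overhead is unavoidable, however large a constant factor is allowed (Theorem 3). Lastly, we show that in the realizable setting the sample complexity can grow cubically (Theorem 4). All of our lower bounds are information-theoretic, and apply to improper learners.

## 2 Related work

The minimum distance estimator learns any finite class with factor $3$ (Yatracos, 1985; Devroye and Lugosi, 2001). Bousquet et al. (2019) showed that this factor is optimal for proper learners, and that improper learners can achieve $2$. Private versions of the estimator were given by Bun et al. (2019) and Aden-Ali et al. (2021). Afzali et al. (2025) gave a private agnostic learner for Gaussian mixtures.

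The closest earlier lower bound is that of Bun et al. (2024). They used fingerprinting to construct a class that can be learned to a fixed constant error, but cannot be privately learned to that error. In their distributions, samples from one component reveal the parameters of another component. Our construction uses this idea, as well as a point mass that identifies the distribution, as in Ben-David et al. (2023b). Our classes satisfy a stronger requirement than that of Bun et al.: they are learnable for every input distribution and every additive error $\alpha>0$. In particular, the theorem of Afzali et al. (2026) applies to them.

Hopkins et al. (2023) and Asi et al. (2023) convert robust estimators into private ones. They assume robustness to changes made after the sample is drawn, and their bounds depend on the dimension of the parameter space. Theorem 3 shows that an agnostic guarantee alone does not give a conversion with nearly the same sample size.

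Fingerprinting lower bounds for privacy originate with Bun et al. (2014). We use the arcsine prior of Tardos (2008) and a correlation identity of the type used by Dwork et al. (2015). We also use many independent instances of the secret-sharing scheme of Shamir (1979), so that shares from different instances cannot be pooled. Bar Oz et al. (2025) use this device in a mistake lower bound for interactive learning.

## 3 Preliminaries

All domains are countable, and we place no restriction on computation. For distributions $p,q$, denote $\mathrm{TV}(p,q)=\sum_z(p(z)-q(z))_+$. Given a class $\mathcal Q$, denote $\mathrm{opt}(q)=\inf_{p\in\mathcal Q}\mathrm{TV}(p,q)$.

**Definition (Learner)** An algorithm is a *$(C,\alpha)$-learner* for $\mathcal Q$ if, given an i.i.d. sample from any distribution $q$, with probability at least $1-\alpha$ it outputs a distribution $\hat p$ such that
$$\mathrm{TV}(\hat p,q)\le C\cdot\mathrm{opt}(q)+\alpha .$$
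It is a *realizable $\alpha$-learner* if this holds for all $q\in\mathcal Q$. The class is *$C$-learnable* if it has a $(C,\alpha)$-learner with a finite sample size for every $\alpha>0$.

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if for any two samples $D,D'$ that differ in one entry, and any event $E$,
$$\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta .$$
Any algorithm that uses $m$ samples becomes $(0,\delta)$-private when it is run on a random subsample of $\lceil m/\delta\rceil$ points. We follow the usual convention that excludes this by taking $\delta$ to be negligible in the sample size.

**Definition (Private learnability)** A class is *privately $C$-learnable* if for all $\alpha,\varepsilon>0$, it has $(\varepsilon,\delta)$-private $(C,\alpha)$-learners whose sample size is $\delta^{-o(1)}$ as $\delta\to0$.

We use three standard facts (see Dwork and Roth, 2014).

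- **Group privacy.** If $\mathcal A$ is $(1,\delta)$-private, $D$ and $D'$ differ in at most $k$ entries, and $F$ takes values in $[0,\tau]$, then $\mathbb E F(\mathcal A(D))\le e^k(\mathbb E F(\mathcal A(D'))+\delta\tau)$.
- **Composition.** For $\varepsilon,\delta\le1/2$, the composition of $k$ algorithms that are each $\big(\varepsilon/\sqrt{8k\ln(2/\delta)},\ \delta/(2k)\big)$-private is $(\varepsilon,\delta)$-private.
- **The exponential mechanism.** Suppose that changing one entry of the sample changes the score of each member of a finite list $\mathcal L$ by at most $s$. There is an $(\varepsilon,0)$-private algorithm that, with probability $1-\alpha$, selects a member whose score is within $(2s/\varepsilon)\ln(|\mathcal L|/\alpha)$ of the minimum.

## 4 The optimal approximation factor under privacy

We start with a general conversion. Below, $\tilde O$ hides factors polylogarithmic in $m/(\alpha\varepsilon\delta)$.

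**Theorem 1** *Let $C\ge1$ and $\alpha,\varepsilon,\delta\in(0,1/2]$. If $\mathcal Q$ has a $(C,\alpha)$-learner that uses $m$ samples, then it has*

*(a) an $(\varepsilon,\delta)$-private $(C^2+4C,\ O(C\alpha))$-learner that uses $\tilde O(m^2/(\alpha\varepsilon))$ samples;*

*(b) an $(\varepsilon,\delta)$-private $(3C^2+6C,\ O(C\alpha))$-learner that uses $\tilde O(m^{3/2}/(\alpha\varepsilon)+m/\alpha^2)$ samples.*

The private algorithm uses the given learner twice. It first runs the learner on disjoint batches, and privately releases synthetic points on which many of the estimates agree. It then runs the learner on the synthetic points. Each use multiplies the error by about $C$. The ingredients are standard, and a conversion for the realizable case is already given by Afzali et al. (2026). Our interest is in the resulting factor. The proof is provided in Appendix A.

The next theorem shows that the squaring of the factor cannot be avoided.

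**Theorem 2** *Let $C\ge3$ and $C'<(C-1)^2$. There are a class $\mathcal Q$ and a constant $\alpha_0>0$ such that the following hold.*

1. *For every $\alpha\in(0,1)$, $\mathcal Q$ has a $(C,\alpha)$-learner that uses $O(\log(2/\alpha)/\alpha^2)$ samples.*
2. *Every $(1,\delta)$-private $(C',\alpha_0)$-learner for $\mathcal Q$ uses $\Omega(\delta^{-1/8})$ samples as $\delta\to0$.*

*In particular, there is a class that is $3$-learnable but not privately $3$-learnable.*

Thus, the worst-case private factor of a $C$-learnable class lies between $(C-1)^2$ and $C^2+4C$.

To describe the class, let $\lambda$ be slightly smaller than $C-1$. Each distribution has three levels:

- The first, of mass $1-1/\lambda$, is spread over many items that cannot be guessed.
- The second, of mass $1/\lambda-1/\lambda^2$, is spread over many hints, each of which lists most of the items.
- The third, of mass $1/\lambda^2$, is a single key that identifies the distribution.

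A learner that sees the key needs no other information. If the key was deleted, then $\mathrm{opt}$ is about $1/\lambda^2$ or more. The learner can then afford to give up on the two upper levels, and to recover the items from a single hint. A private learner cannot do this, because the random omissions in a hint identify it. Its error is close to $1$, which is $\lambda^2$ times the deleted mass. The full proof is provided in Appendix B.

## 5 The sample complexity of private learning

By Theorem 1, private learning becomes possible once a large enough factor is allowed. One might expect that a still larger constant factor would also restore the non-private sample complexity. We show that it does not.

**Theorem 3** *For every $\eta\in(0,1)$ there is a $\kappa=\Omega(1/\log^2(2/\eta))$ such that, for infinitely many $n$, there is a class $\mathcal Q$ over a finite domain with the following properties.*

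1. *For every $\alpha\in(0,1)$, $\mathcal Q$ has a $(3,\alpha)$-learner that uses $O_\eta(n\log(2n/\alpha)/\alpha^2)$ samples.*
2. *Every $(1,1/n)$-private algorithm that uses at most $n^{1+\kappa}$ samples has expected error at least $0.99$ on some $q$ with $\mathrm{opt}(q)\le\eta$.*

Given any constant $C'\ge1$, set $\eta=1/(2C')$. Then a private $(C',0.2)$-learner needs more than $n^{1+\kappa}$ samples.

The proof stacks about $\log(1/\eta)$ levels of hints, where each hint lists hints from the level below. This raises two difficulties. First, a private learner can release a single hint that is listed by all the hints above it, and then use it freely. We therefore arrange the hints in a tree of large degree, so that many of them must be released together.

Second, the upper levels of such a tree contain few hints. Each of these would be sampled many times, and could then be released privately. We cannot lower their mass, since they would become cheap to delete. Instead, a sample reveals only one share of a hint, taken from one of many independent two-out-of-many secret-sharing schemes. The hint is revealed only if two samples come from the same scheme. Such collisions are rare, yet preventing them requires deleting almost all of the corresponding mass.

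If the class is only learnable in the realizable setting, the overhead can exceed the bound of Theorem 1(b).

**Theorem 4** *For every sufficiently large integer $d$, there is a class that has a realizable $\alpha$-learner with $O(d\log(2/\alpha)/\alpha^2)$ samples for every $\alpha\in(0,1)$, while every $(1,d^{-24})$-private realizable $\frac14$-learner uses $\Omega(d^3)$ samples.*

Theorems 3 and 4 are proved in Appendix B, using the same construction as Theorem 2.

## 6 Conclusion

We showed that agnostic guarantees for density estimation do not in general survive the addition of privacy. The approximation factor is asymptotically squared in the worst case, and every constant factor can incur a polynomial overhead in samples. We did not determine the exact private factor for a fixed $C$; for $C=3$ it lies between $4$ and $21$. The optimal exponent of the sample complexity, between $1+\kappa$ and $3/2$, also remains open.

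## Appendix A. Proof of Theorem 1: converting an agnostic learner into a private one

The algorithm uses correlated sampling (Angel and Spinka, 2019; Bun et al., 2023), a thresholded histogram (Korolova et al., 2009), and enumeration over public points (Ben-David et al., 2023a).

Let $\mathcal A$ be the given learner, and fix a point $x_0$ of the domain $\mathcal X$. Let $\Lambda$ be a sufficiently large constant multiple of $\log(m/(\alpha\varepsilon\delta))$. Set $t=\lceil m\Lambda\rceil$ and $K=\lceil\Lambda^3\sqrt m/(\alpha\varepsilon)\rceil$. Let $(\varepsilon_0,\delta_0)$ be the parameters given by the composition bound for $k=4t$.

**Algorithm 1** (Private agnostic learner)

1. Run $\mathcal A$ on $K$ disjoint batches, obtaining $f_1,\dots,f_K$.
2. Draw a Poisson process $\Pi$ on $\mathcal X\times[0,\infty)$, with rate $t$ on each half-line. Denote $\Pi(f)=\{(x,y)\in\Pi:y<f(x)\}$. Batch $i$ votes for every point of $\Pi(f_i)$ if $|\Pi(f_i)|\le2t$, and abstains otherwise.
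3. Add independent Laplace noise of scale $1/\varepsilon_0$ to every positive vote count. Release the points whose noisy count exceeds $1+\ln(1/\delta_0)/\varepsilon_0$. Let $Y$ consist of their first coordinates, together with $x_0$.
4. Run $\mathcal A$ on every tuple in $Y^m$, obtaining a list $\mathcal L$.
5. Privately select a member of $\mathcal L$ using fresh samples, as described below.

**Privacy** Fix $\Pi$ and the coins used in step 1. Changing one sample changes at most $4t$ counts, each by one. The decision on each such point is $(\varepsilon_0,\delta_0)$-private: this is the Laplace mechanism if both counts are positive, and a point with count $1$ is released with probability at most $\delta_0$. Hence $Y$, and with it $\mathcal L$, is $(\varepsilon,\delta)$-private. Step 5 is $(\varepsilon,0)$-private and uses disjoint data.

**The list contains a good estimate** Denote $\eta=\mathrm{opt}(q)$. By Poisson, Laplace and binomial tail bounds, with probability $1-O(\alpha)$ all of the following hold:

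- No batch abstains.
- Every point with at least $\alpha K$ votes is released.
- At most $2\alpha K$ of the runs in step 1 fail, so that $\rho:=\frac1K\sum_i\mathrm{TV}(f_i,q)\le C\eta+3\alpha$.

Let $g(x)$ be the minimum of $q(x)$ and the $\lceil\alpha K\rceil$-th largest of the values $f_i(x)$. If $g(x)<q(x)$, then at least $(1-\alpha)K$ of these values are at most $g(x)$. Therefore
$$1-\sum_xg(x)\le\frac{\rho}{1-\alpha}\le C\eta+5\alpha .$$
Let $q'$ be the distribution obtained from $g$ by placing the missing mass on $x_0$. Then $\mathrm{TV}(q,q')\le C\eta+5\alpha$, and so $\mathrm{opt}(q')\le(C+1)\eta+5\alpha$.

The function $g$ is independent of $\Pi$. Take the first coordinates of $\Pi(g)$, add a Poisson number of copies of $x_0$ with mean $t(1-\sum_xg(x))$, and order the result randomly. This is an i.i.d. sample from $q'$ of size $\mathrm{Poisson}(t)$, which is at least $m$ with probability $1-\alpha$. Every point of $\Pi(g)$ receives at least $\alpha K$ votes, so the first $m$ points form a tuple in $Y^m$. By the guarantee of $\mathcal A$ for $q'$, with probability $1-O(\alpha)$ some $f\in\mathcal L$ satisfies
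$$\mathrm{TV}(f,q)\le C\cdot\mathrm{opt}(q')+\alpha+\mathrm{TV}(q',q)\le(C^2+2C)\eta+O(C\alpha).$$

**Selection** Since $|Y|\le2tK+1$, we have $\log|\mathcal L|=\tilde O(m)$.

For part (a), run $\mathcal A$ on $K'=\tilde O(m/(\alpha\varepsilon))$ fresh batches, obtaining estimates $f'_i$. Give each $f\in\mathcal L$ the score $\frac1{K'}\sum_i\mathrm{TV}(f,f_i')$. One sample changes a score by at most $1/K'$. With probability $1-\alpha$, every score is within $C\eta+3\alpha$ of $\mathrm{TV}(f,q)$. The exponential mechanism therefore adds $2C\eta+O(\alpha)$ to the error.

For part (b), use the private minimum distance estimator of Aden-Ali et al. (2021). It is $(\varepsilon,0)$-private and uses $O\big(\log(|\mathcal L|/\alpha)(\alpha^{-2}+(\alpha\varepsilon)^{-1})\big)$ samples. With probability $1-\alpha$, its error is at most $3\min_{f\in\mathcal L}\mathrm{TV}(f,q)+\alpha$. ∎

## Appendix B. Proofs of Theorems 2, 3 and 4: the lower bounds

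We construct the classes in Section B.1. We give a non-private learner in Section B.2, and bound the accuracy of private algorithms in Section B.3. The theorems are derived in Section B.4.

### B.1 Construction of the class

The parameters are integers $h,M\ge2$, a number $\gamma\in(0,1/4]$, and positive weights $w_1,\dots,w_{h+1}$ that sum to $1$. Denote
$$B=M^{2h},\qquad n=B^{h-2}.$$

**Nodes and items** The nodes at levels $2,\dots,h$ form a complete $B$-ary tree, whose root is at level $h$. Each of the $n$ nodes at level $2$ has a single child at level $1$, called a *leaf*. The root has a parent at level $h+1$, called the *key node*. There are at most $3n+1$ nodes.

Each leaf holds $BM$ *items*, and each node at levels $2,\dots,h$ holds $M$ items. The set $I_\ell$ of items at level $\ell\le h$ thus has size $MB^{h-\ell}$. An item $v$ is a *parent* of an item $u$ if the node of $v$ is the parent of the node of $u$. Each item below level $h$ has $M$ parents, and each item above level $1$ has $BM$ children.

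Items at levels $1$ and $2$ are called *plain*, and have one *slot*. Items at a level $\ell\ge3$ are called *shared*, and have $B^{2(\ell-2)}/M$ slots.

**Instances** Each level $\ell\le h$ has a finite field $\mathbb F_\ell$. An *instance* specifies a bit $Z_{vu}$ for every item $v$ and child $u$, and a secret $r_{u,a}\in\mathbb F_\ell$ for every slot $a$ of every item $u\in I_\ell$.

Each item $v\in I_\ell$ has a *content* $c_v\in\mathbb F_\ell$. The *record* of an item consists of its content and its secrets. Contents are defined inductively. At level $1$ they are zero. At higher levels, $c_v$ encodes the set
$$\{(u,\text{ record of }u): Z_{vu}=1\}.$$
The fields are chosen in increasing order of level, large enough for this encoding to be injective, and of size at least $M\sum_j|I_j|$.

**Distributions** The record of $u\in I_\ell$ determines a distribution $P_u$:

- If $u$ is plain, $P_u$ is the point mass at $(u,r_{u,1},c_u)$.
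- If $u$ is shared, $P_u$ is the distribution of $(u,a,x,\ r_{u,a}+xc_u)$, for a uniform slot $a$ and a uniform $x\in\mathbb F_\ell$.

Two distinct points from the same slot of a shared item determine $c_u$. The *key* is a point that describes the entire instance. The distribution of the instance is
$$p=\sum_{\ell=1}^h\frac{w_\ell}{|I_\ell|}\sum_{u\in I_\ell}P_u+w_{h+1}\cdot(\text{point mass at the key}).$$
Let $p^\circ$ be $p$ conditioned on not drawing the key. Then $\mathrm{TV}(p,p^\circ)=w_{h+1}$.

The domain consists of all points of the forms above. We identify a node $V$ with the set of points that name one of its items, and the key node with the set of all keys. The nodes then partition the domain, and $p(V)$ does not depend on the instance.

An item $u$ below level $h$ is *common* if $Z_{vu}=1$ for all of its parents $v$. An instance is *valid* if in every node below level $h$, at least a $1-2\gamma$ fraction of the items are common. Let $\mathcal Q_M$ be the class of distributions of valid instances.

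### B.2 Learning the class without privacy

**Lemma 5** *Let $C\ge3$, $1<\lambda<C-1$ and $h\ge2$. Set*
$$w_\ell=\lambda^{1-\ell}-\lambda^{-\ell}\ \ (\ell\le h),\qquad w_{h+1}=\lambda^{-h},\qquad \gamma=\min\Big\{\frac14,\ \frac{(C-1-\lambda)\lambda^{-h}}{C+6}\Big\}.$$
*There is an $M_0$ such that for all $M\ge M_0$ and all $\alpha\in(0,1)$, $\mathcal Q_M$ has a $(C,\alpha)$-learner that uses $O(n\log(2n/\alpha)/\alpha^2)$ samples. If $h=2$, the same holds for $\bigcup_{M\ge M_0}\mathcal Q_M$, where the domains are taken to be disjoint. The constants depend only on $C,\lambda,h$.*

**Proof** If $h=2$, there are three nodes regardless of $M$. For the union, we merge the corresponding nodes of the different domains, and the argument below applies unchanged.

Fix $q$, and fix a member $p$ of the class with $\Delta:=\mathrm{TV}(p,q)\le\mathrm{opt}(q)+\alpha/(2C)$. For a distribution $f$ and a node $V$, denote
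$$\mathrm{del}_V(f)=\sum_{z\in V}(f(z)-q(z))_+,\qquad \mathrm{add}_V(f)=\sum_{z\in V}(q(z)-f(z))_+ .$$
Each of these sums to $\mathrm{TV}(f,q)$ over the nodes.

**The learner.** Draw $\lceil\log_2(2/\alpha)\rceil$ batches of $Ln$ points each, where $L$ is a large constant. For every pair of drawn points, not necessarily distinct, add to a list $\mathcal L$ one member of the class whose support contains both, if there is one. Add also one arbitrary member.

Let $\hat q$ be the empirical distribution of a fresh sample. For each node $V$, let $\mathcal E_V$ consist of the sets $\{z\in V:f(z)>f'(z)\}$ for $f,f'\in\mathcal L$. Select
$$f_V\in\arg\min_{f\in\mathcal L}\ \max_{E\in\mathcal E_V}\big(f(E)-\hat q(E)\big).$$
Output the function $\hat p$ that equals $f_V$ on each $V$. It is a distribution, since $f_V(V)=p(V)$.

**The selection step.** Let $e_V=\max_{E\in\mathcal E_V}|\hat q(E)-q(E)|$. The sum $\sum_Ve_V$ is a maximum over at most $(2|\mathcal L|^2)^{3n+1}$ choices of a set and a sign for each node. Each choice gives the deviation of an average of independent variables in $[-1,1]$. By Hoeffding's inequality, $O(n\log(2n/\alpha)/\alpha^2)$ samples ensure $\sum_Ve_V\le\alpha/4$ with probability $1-\alpha/2$.

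Fix $f\in\mathcal L$, and let $E=\{z\in V:f_V(z)>f(z)\}$. By the choice of $f_V$, we have $f_V(E)-q(E)\le\mathrm{del}_V(f)+2e_V$. In addition, $q(E)-f(E)\le\mathrm{add}_V(f)$. Hence
$$\mathrm{del}_V(\hat p)\le f_V(E)-f(E)+\mathrm{del}_V(f)\le2\,\mathrm{del}_V(f)+\mathrm{add}_V(f)+2e_V.\tag{1}$$
We also always have $\mathrm{del}_V(\hat p)\le p(V)$.

**Witnesses.** Call a node $V$ *alive* if $\sum_{z\in V}\min(p(z),q(z))\ge\gamma p(V)$, and *dead* otherwise. A *witness* for the key node or for a node at level $2$ is a point of that node in the support of $p$. A witness for a node at levels $3,\dots,h$ is a pair of distinct points in the support of $p$ that belong to one slot of that node.

We claim that if $L$ and $M_0$ are large enough, then a batch contains a witness for a given alive node above level $1$ with probability at least $1-\gamma/2$. For the key node and for level $2$, this holds because the witnesses have $q$-mass $\Omega(1/n)$.

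Consider a node $V$ at a level $3\le\ell\le h$. It has $R=B^{2(\ell-2)}$ slots in total, and $p(V)=w_\ell\sqrt R/n$. Under the measure $\min(p,q)$, at least $\gamma R/2$ of these slots have mass at least $\gamma p(V)/(2R)$. Once $|\mathbb F_\ell|\ge6/\gamma$, every point has mass at most $\gamma p(V)/(6R)$. Each of these slots can therefore be split into two parts, each of $q$-mass at least $\gamma p(V)/(6R)$.

In a sample of size $\mathrm{Poisson}(Ln/2)$, the parts are hit independently, each with probability at least $1-\exp(-L\gamma w_\ell/(12\sqrt R))$. The probability that no slot has both of its parts hit is thus
$$\exp\big(-\Omega(\gamma\min\{R,\ L^2\gamma^2w_\ell^2\})\big).$$
For large $L$ and $M_0$, this is at most $\gamma/4$, and so is the probability that the Poisson size exceeds $Ln$. This proves the claim.

Now let $f$ be a member of the class whose support contains a witness for a node $W$ at levels $2,\dots,h$. Then $f$ and $p$ assign the same content to some item of $W$. This content includes the records of all the common items, in the instance of $p$, of the children of $W$. Every such node has a common item. By induction, $f$ and $p$ have the same records on the common items of every node $V$ strictly below $W$. Consequently,
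$$\sum_{z\in V}(f(z)-p(z))_+=\sum_{z\in V}(p(z)-f(z))_+\le2\gamma p(V).$$
If a witness for $W$ was drawn, (1) therefore gives, for every such $V$,
$$\mathrm{del}_V(\hat p)\le2\,\mathrm{del}_V(p)+\mathrm{add}_V(p)+6\gamma p(V)+2e_V.\tag{2}$$

**The total error.** If the key node is alive, then $p\in\mathcal L$ with probability $1-\alpha/2$. Summing (1) gives $\mathrm{TV}(\hat p,q)\le3\Delta+\alpha/2$, which suffices.

Suppose that the key node is dead. Call a node *covered* if it has an alive strict ancestor. By the claim and Markov's inequality, with probability at least $1/2$ a batch provides (2) for all covered nodes, except for a set of total $p$-mass at most $\gamma$. Some batch does so with probability $1-\alpha/2$.

Let $U$ be the $p$-mass of the uncovered nodes, and let $T$ be the $p$-mass of those that are both uncovered and dead. The key node gives $T\ge\lambda^{-h}$. We also have $U\le\lambda T$. To see this, consider the path from a leaf to the key node, and give weight $w_j$ to its node at level $j$. Let $\ell$ be the highest alive level on the path, or $1$ if there is none. The uncovered nodes on the path have total weight $\lambda^{1-\ell}$. Those above level $\ell$ are dead, and have total weight $\lambda^{-\ell}$. Averaging over the leaves gives the inequality.

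A dead node satisfies $\mathrm{del}_V(p)\ge(1-\gamma)p(V)$. Hence $\Delta\ge T-\gamma$, and the sum of $\mathrm{del}_V(p)$ over the covered nodes is at most $\Delta-T+\gamma$. Use (2) where it holds, and $\mathrm{del}_V(\hat p)\le p(V)$ elsewhere. This gives
$$
\begin{aligned}
\mathrm{TV}(\hat p,q)&\le\lambda T+\gamma+2(\Delta-T+\gamma)+\Delta+6\gamma+\alpha/2\\
&\le C\Delta-(C-1-\lambda)T+(C+6)\gamma+\alpha/2\\
&\le C\Delta+\alpha/2 .
\end{aligned}
$$
The second line uses $(C-3)\Delta\ge(C-3)(T-\gamma)$, and the third uses the choice of $\gamma$. The last expression is at most $C\cdot\mathrm{opt}(q)+\alpha$. ∎

### B.3 Lower-bounding the error of private algorithms

In this section, $\gamma$ and the weights are arbitrary. Draw a random instance as follows. The secrets are independent and uniform. Independently for each item $u$ below level $h$, set $\theta_u=1$ with probability $1-\gamma$. Otherwise, draw $\theta_u\in(0,1)$ from the density
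$$\varphi(\theta)=\frac1{\pi\sqrt{\theta(1-\theta)}}.$$
Given these values, draw the bits $Z_{vu}\sim\mathrm{Bernoulli}(\theta_u)$ independently. An item with $\theta_u=1$ is common. By a Chernoff bound, the instance is invalid with probability at most $3ne^{-\gamma M/3}$.

For a parent $v$ of $u$, define
$$\xi_{vu}=\psi(\theta_u)(Z_{vu}-\theta_u),\qquad \psi(\theta)=\frac{\Pr[\theta_u>\theta]}{\gamma\,\varphi(\theta)\,\theta(1-\theta)},$$
with $\psi(1)=0$. Denote $\sigma=\pi/\sqrt\gamma$, and let $Z_{\cdot u}$ be the vector of bits between $u$ and its parents.

**Lemma 6** *We have $\mathbb E[\xi_{vu}\mid\theta_u]=0$ and $\mathbb E\xi_{vu}^2\le\sigma^2$. For every $g:\{0,1\}^M\to\mathbb R$,*
$$\mathbb E\Big[g(Z_{\cdot u})\sum_v\xi_{vu}\Big]=\mathbb E\,g(Z_{\cdot u})-g(\mathbf 0).$$

**Proof** The first claim is immediate. For the second,
$$\mathbb E\xi_{vu}^2=\int_0^1\gamma\varphi\psi^2\,\theta(1-\theta)\,d\theta\le\frac\pi\gamma\int_0^1\frac{d\theta}{\sqrt{\theta(1-\theta)}}=\sigma^2 .$$
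Let $G(\theta)$ be the expectation of $g$ under independent $\mathrm{Bernoulli}(\theta)$ bits. Differentiating this polynomial gives
$$\theta(1-\theta)G'(\theta)=\mathbb E\Big[g(Z_{\cdot u})\sum_v(Z_{vu}-\theta)\ \Big|\ \theta_u=\theta\Big].$$
The left side of the identity thus equals $\int_0^1G'(\theta)\Pr[\theta_u>\theta]\,d\theta=\mathbb EG(\theta_u)-G(0)$. ∎

We apply this identity once per level. The result attributes the accuracy of an algorithm to individual items, each in a situation where only a few samples reveal its content.

**Lemma 7** *Let $\hat p$ be the output of a $(1,1/B)$-private algorithm on $N\le n\sqrt M$ samples from $p^\circ$. Over the random instance, the sample and the algorithm,*
$$\mathbb E\big[1-\mathrm{TV}(\hat p,p^\circ)\big]\le\frac2{\sqrt M}+\frac{300\,h\,\sigma^{h-1}}M .$$

**Proof** Generate the sample by first drawing its *pattern*, which specifies the item, the slot and, for shared items, the value $x$ of each point. The pattern is independent of the instance.

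Let $\nu_\ell$ be the expected number of points in a given slot at level $\ell$. For $\ell\le2$, we have $\nu_\ell\le N/(nM)$. For $\ell\ge3$, we have $\nu_\ell\le N/(nB^{\ell-2})$. Thus
$$\nu_\ell\le M^{-1/2}\ \text{ for all }\ell,\qquad \frac{B^{2(\ell-2)}}M\,\nu_\ell^2\le1\ \text{ for }\ell\ge3.\tag{3}$$

**Scores.** Fix a level $b\le h$, and let $\mu_b$ be the $p^\circ$-mass of one of its items. Define
$$s(u)=\frac1{\mu_b}\sum_{z\in\operatorname{supp}P_u}\min(\hat p(z),p^\circ(z))\in[0,1]\qquad(u\in I_b),$$
$$s(v)=\sum_{u\text{ child of }v}s(u)\,\xi_{vu}\qquad(v\in I_\ell,\ b<\ell\le h).$$
Let $\mathbb E_u$ denote expectation in the experiment in which $Z_{\cdot u}$ is set to $\mathbf 0$. For $u\in I_h$, let $\mathbb E_u=\mathbb E$. Under $\mathbb E_u$, no other item's content depends on the record of $u$. Recall also that $p^\circ$ never produces the key.

The score $s(u)$ is a function of $Z_{\cdot u}$ and of random variables that are jointly independent of $(\theta_u,Z_{\cdot u})$. Applying Lemma 6 to its conditional expectation given $Z_{\cdot u}$, we get, for $b\le\ell<h$,
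$$\sum_{v\in I_{\ell+1}}\mathbb E\,s(v)=\sum_{u\in I_\ell}\big(\mathbb E\,s(u)-\mathbb E_u\,s(u)\big).$$
Telescoping,
$$\sum_{u\in I_b}\mathbb E\,s(u)=\sum_{\ell=b}^h\ \sum_{u\in I_\ell}\mathbb E_u\,s(u).\tag{4}$$

**The terms with $\ell=b$.** Slots of $u$ that appear in the pattern contribute at most $\nu_b$ to $\mathbb E_us(u)$. Given the pattern, the secret of any other slot of $u$ is uniform and independent of $(\hat p,c_u)$. Any fixed point naming that slot therefore lies in the support with probability at most $1/|\mathbb F_b|$. Since $\hat p$ has total mass $1$,
$$\mathbb E_u\,s(u)\le M^{-1/2}+\frac1{\mu_b|\mathbb F_b|}.\tag{5}$$

**The terms with $\ell>b$.** Define $S(u)=1$ on $I_b$, and $S(v)=\sum_{u\text{ child of }v}S(u)|\xi_{vu}|$ on higher levels. Then $|s|\le S$ for every output $\hat p$. The variable $S(u)$ does not depend on the pattern, and is independent of $(\theta_u,Z_{\cdot u})$. By induction and the triangle inequality in $L^2$,
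$$\big(\mathbb E\,S(u)^2\big)^{1/2}\le\Gamma_\ell:=(BM\sigma)^{\ell-b}\qquad(u\in I_\ell).$$

Fix $u\in I_\ell$ with $\ell>b$, and work under $\mathbb E_u$. Modify the sample by replacing some of its points with a fixed point of the domain:

- If $u$ is plain, replace all the points from $u$.
- If $u$ is shared, replace all but the first point from each slot of $u$.

Let $k$ be the number of replacements, which is determined by the pattern. We claim that $\mathbb Ee^k\le e^5$. For a plain item, $\mathbb Ee^k\le e^{(e-1)\nu_\ell}$. For a shared item, let $N_a$ be the number of points in slot $a$. Then
$$\mathbb E\,e^{(N_a-1)_+}\le1+\sum_{i\ge2}\frac{e^{i-1}\nu_\ell^i}{i!}\le1+5\nu_\ell^2 .$$
Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998). Hence the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the expectations. The claim now follows from (3).

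Let $s'$ denote the scores of the algorithm's output on the modified sample. Condition on the pattern, on all the $\theta$'s, on the secrets of all items other than $u$, and on all bits other than the bits $Z_{uy}$ between $u$ and its children $y$. The modified sample is then independent of the bits $Z_{uy}$. Indeed, points from other items do not depend on them, and each remaining point from $u$ is masked by its own uniform secret.

If we also condition on the modified sample and on the output, then the scores $s'(y)$ are fixed. The variables $\xi_{uy}$ remain independent with mean zero, so the cross terms in $s'(u)^2$ vanish in expectation. Therefore, given any pattern,
$$\mathbb E_u\,s'(u)^2=\sum_y\mathbb E_u\big[s'(y)^2\xi_{uy}^2\big]\le BM\,\Gamma_{\ell-1}^2\,\sigma^2\le\frac{\Gamma_\ell^2}B .$$

Set $\tau=\Gamma_\ell\sqrt B$, and note that $|s(u)|\le\min(|s(u)|,\tau)+S(u)^2/\tau$. Apply group privacy to the first term, with the instance, the $\theta$'s and the pattern fixed. Averaging, with the pattern last, gives
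$$\mathbb E_u|s(u)|\le e^5\Big(\frac{\Gamma_\ell}{\sqrt B}+\frac\tau B\Big)+\frac{\Gamma_\ell^2}\tau\le\frac{300\,\Gamma_\ell}{\sqrt B}.$$
Since $|I_\ell|=|I_b|B^{b-\ell}$ and $\sqrt B=M^h$,
$$\sum_{u\in I_\ell}\mathbb E_u\,s(u)\le\frac{300\,|I_b|\,(M\sigma)^{\ell-b}}{M^h}\le\frac{300\,|I_b|\,\sigma^{h-1}}M.\tag{6}$$

**Summing over the levels.** We have $1-\mathrm{TV}(\hat p,p^\circ)=\sum_z\min(\hat p(z),p^\circ(z))$. Level $b$ contributes $\mu_b\sum_{u\in I_b}s(u)$ to this sum. By (4), (5) and (6), the expectation of this contribution is at most
$$\mu_b|I_b|\Big(\frac1{\sqrt M}+\frac{300\,h\,\sigma^{h-1}}M\Big)+\frac{|I_b|}{|\mathbb F_b|}.$$
The lemma follows from $\sum_b\mu_b|I_b|=1$ and $\sum_b|I_b|/|\mathbb F_b|\le1/M$. ∎

### B.4 Deriving the theorems

For fixed $h$ and $\gamma$, both the bound in Lemma 7 and the probability of an invalid instance tend to zero as $M\to\infty$. Hence, for every algorithm as in that lemma, there is a valid instance with $\mathbb E\,\mathrm{TV}(\hat p,p^\circ)\ge1-o(1)$. This instance has $\mathrm{opt}(p^\circ)\le w_{h+1}$.

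**Proof of Theorem 2** Choose $\lambda\in(1,C-1)$ with $\lambda^2>C'$. Set $h=2$, so that $n=1$, and let $\mathcal Q$ be the union in Lemma 5. That lemma gives the first claim.

For the second, assume without loss of generality that $C'\ge0$, and set $\alpha_0=(1-C'/\lambda^2)/4$. On $p^\circ$, a $(C',\alpha_0)$-learner has expected error at most $C'/\lambda^2+2\alpha_0=1-2\alpha_0$. Set $M=\lfloor\delta^{-1/4}\rfloor$, so that $\delta\le1/B$. For small enough $\delta$, Lemma 7 implies that a $(1,\delta)$-private learner with this guarantee uses more than $\sqrt M=\Omega(\delta^{-1/8})$ samples. ∎

**Proof of Theorem 3** Apply Lemma 5 with $C=3$, $\lambda=3/2$ and $h=\max\{3,\lceil\log_\lambda(1/\eta)\rceil\}$. Take $\mathcal Q=\mathcal Q_M$ for any sufficiently large $M$. This gives the first claim, with $n=M^{2h(h-2)}$.

Set $\kappa=1/(4h(h-2))$. Then $n^{1+\kappa}=n\sqrt M$, $1/n\le1/B$ and $w_{h+1}\le\eta$. The second claim follows from Lemma 7. ∎

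**Proof of Theorem 4** Use $\mathcal Q_M$ with $h=2$, $M=d^6$, $\gamma=w_2=1/d$, $w_3=1/d^3$ and $w_1=1-w_2-w_3$. The non-private learner outputs any member of the class whose support contains the sample.

If $\alpha\ge4/d$, then $O(d\log(2/\alpha))$ samples include a point at level $2$ with probability $1-\alpha$. This point determines all the common items at level $1$, so the error is at most $2\gamma+w_2+w_3\le\alpha$. If $\alpha<4/d$, then $O(d^3\log(2/\alpha))=O(d\log(2/\alpha)/\alpha^2)$ samples include the key with probability $1-\alpha$, and the error is zero.

Now consider a $(1,d^{-24})$-private algorithm that uses $N\le d^3/10$ samples. We have $B=d^{24}$, $N\le\sqrt M$ and $\sigma=\pi\sqrt d$. The bound in Lemma 7 and the probability of an invalid instance again tend to zero, now as $d\to\infty$. The distributions of $N$ samples from $p$ and from $p^\circ$ are within distance $Nw_3\le1/10$, and $\mathrm{TV}(p,p^\circ)=o(1)$. The expected error on some $p\in\mathcal Q_M$ is therefore at least $0.9-o(1)$. A realizable $\frac14$-learner has expected error at most $1/2$, so it must use more than $d^3/10$ samples. ∎
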